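# Tight bounds on the number of feasibility tests for a nonconvex integer quadratic programming problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers the minimization of a separable quadratic function over the points of $\{0,\dots,D-1\}^n$ that satisfy an arbitrary number of linear inequalities. Zhu showed that Branch and Bound beats complete enumeration on this problem when $D$ is large. We determine the best possible gain when the cost is the number of feasibility tests, each of which accepts a point or returns a violated constraint. For all $n\ge2$ and $D\ge3$, the optimal worst-case number of tests is $gD^{n-2}/\sqrt n$ up to absolute constant factors. Here $g$ is an explicit function that is bounded when $D$ is at most a fixed power of $n$, and equals $nD^{2/(n+1)}$ when $D>2^n$. The same lower bound holds for the number of subproblems of every Branch and Bound method that deletes them by Lagrangian, surrogate or convex relaxations of the given constraints, whatever its branching rule. The upper bound counts tests only, not other computation.

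*Keywords:* Nonconvex integer quadratic programming; Branch and Bound; Complete enumeration; Separation oracle

## 1. Introduction

Branch and Bound methods usually examine far fewer points than complete enumeration, but worst-case guarantees of this kind are rare. Zhu [12] proved one for a nonconvex integer quadratic programming problem, and suggested Lagrangian relaxation as a way to improve the algorithm in practice. Here we ask how large the worst-case gain can be.

The problem, on a box with equal edges, is

$$
(QP)_I\quad\begin{cases}\min & f(x)=\sum_{i=1}^n(q_ix_i^2-r_ix_i)\\ \text{s.t.} & a_j^Tx\le b_j,\quad j=1,\dots,m,\\ & x\in G=\{0,\dots,D-1\}^n,\end{cases}
$$

where all data are integers and $m$ is arbitrary. Let $S\subseteq\mathbb R^n$ be the polyhedron defined by the $m$ inequalities. A *test* at a point $z\in\mathbb R^n$ either confirms that $z\in S$ or returns some constraint violated by $z$. Let $T(n,D)$ be the least worst-case number of tests of a deterministic algorithm that knows $f$ and sees the constraints only through tests.

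Complete enumeration makes $D^n$ tests. For $D=2^l$, Zhu's algorithm examines $O((2^n-1)^l)$ boxes, and the analysis needs one test for each partitioned box. The guaranteed gain is therefore of order at most $D^{2^{1-n}}$.

For convex objectives, Basu and Oertel [4] used Doignon's theorem [6] to show that $O(n2^n\log D)$ oracle calls suffice. For fixed $n$, their centerpoint theorem can be combined with a theorem of Andrews [1] to give $T(n,D)=O_n(D^{n(n-1)/(n+1)}\log D)$. The same exponent governs the integer hull of a ball [3]. This argument loses a logarithm and does not determine the dependence on $n$. When the constraints are listed explicitly, integer quadratic programming is polynomial for fixed $n$, with a factor $m^{O(n)}$ in the running time [2], and is W[1]-hard in $n$ [10]. These two results do not bound the number of tests independently of $m$.

Throughout, $n\ge2$, $D\ge3$, logarithms are to base 2, and $L=\log D$. Put

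$$
g=\begin{cases}1+\dfrac{L}{\log(2n/L)}, & L\le n,\\[2mm] nD^{2/(n+1)}, & L>n,\end{cases}\qquad\quad \Phi=\frac{g}{\sqrt n}\,D^{n-2}.
$$

We prove that

$$c\,\Phi\le T(n,D)\le C\,\Phi .$$

The letters $c,C$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are also absolute unless $n$ is written as a subscript. Thus the best possible gain over enumeration has order $D^2\sqrt n$ when $D$ is at most a fixed power of $n$, and order $D^{2n/(n+1)}/\sqrt n$ when $D>2^n$.

We construct hard instances in Section 2, and show that they are also hard for a broad class of Branch and Bound methods that see all the constraints. In Section 3 we bound the number of points of $G$ with nearly equal objective values. In Section 4 we use this bound to analyze a prototype algorithm that makes $O(\Phi)$ tests.

## 2. Hard instances

The construction selects well separated integer points from a thin spherical shell. This idea comes from Elkin's refinement [7] of Behrend's progression-free sets [5]. We use the selected points as a hiding set, in the manner of Kaibel and Weltge [11].

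We first choose the thickness of the shell. Write $|x|$ for the Euclidean norm. For an integer $w\ge1$ let

$$
\sigma(w)=\sum_{\delta\in\mathbb Z^n,\ 0<|\delta|^2\le4(w-1)}\Big(1+\frac{w-1}{|\delta|_\infty}\Big).
$$

**Lemma 1.** *There is an integer $w$ with $cg\le w\le g$ and $\sigma(w)\le D$.*

**Proof.** Let $N(k)$ count the integer vectors with $|\delta|^2\le k$. Since $|\delta|_1\le\min\{|\delta|^2,\sqrt n|\delta|\}$, for integers $1\le k\le n$ and reals $s\ge1$ we have

$$
N(k)\le\binom{2n+k}{k}\le\Big(\frac{9n}{k}\Big)^k,\qquad N(ns^2)\le2^n\binom{n+\lfloor ns\rfloor}{n}\le(11s)^n .
$$

Suppose first that $L\le n$. Put $\Lambda=\log(2n/L)\ge1$ and $w=\lceil g/256\rceil$. If $w=1$, the sum is empty. Otherwise $g\le2L/\Lambda$, so $k=4(w-1)\le L/(32\Lambda)$. Every term of $\sigma(w)$ is at most $w\le2^k$. As $k\log(18n/k)$ increases for $k\le n$,

$$
\log\sigma(w)\le k\log\frac{18n}{k}\le\frac{L}{32\Lambda}\log(288\Lambda2^\Lambda)\le L .
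$$

Now suppose that $L>n$. Put $s=D^{1/(n+1)}/22$, so that $g=484ns^2$. If $s<1$, take $w=\lceil(n+1)/256\rceil$. The first case, applied to width $2^n$, gives $\sigma(w)\le2^n<D$.

If $s\ge1$, take $w=1+\lfloor ns^2/4\rfloor$. The vectors with $|\delta|_\infty>s$ contribute at most $11^ns^{n-1}$ to $\sum1/|\delta|_\infty$. At most $2n(3k)^{n-1}$ vectors have $|\delta|_\infty=k$, so the others contribute at most $2n3^{n-1}s^{n-1}\le11^ns^{n-1}$. Hence

$$
\sigma(w)\le(11s)^n+\frac n2\,11^ns^{n+1}\le(22s)^{n+1}=D.\qquad\square
$$

**Theorem 1.** *There are a feasible instance of $(QP)_I$ with $f(x)=-|x|^2$ and a set $H\subseteq G$ with $|H|\ge c\Phi$ such that*

*(i) every point of $H$ has objective value below the optimal value;*

*(ii) every linear inequality valid for $S$ is violated by at most one point of $H$.*

**Proof.** Take $w$ from Lemma 1. Divide $G\setminus\{0\}$ into the shells $\{x:jw<|x|^2\le(j+1)w\}$, $j\ge0$. Call distinct points $x,y$ a *close pair* if they lie in one shell and $|x-y|^2\le4(w-1)$.

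If $x,x+\delta$ is a close pair, then $\big|2x^T\delta+|\delta|^2\big|\le w-1$. Fix $\delta$, an index $i$ with $|\delta_i|=|\delta|_\infty$, and all coordinates of $x$ except $x_i$. At most $1+(w-1)/|\delta|_\infty$ values of $x_i$ satisfy this inequality. So there are at most $\sigma(w)D^{n-1}/2\le D^n/2$ unordered close pairs.

For $x$ uniform on $G$, the variance of $|x|^2$ is at most $nD^4/4$. By Chebyshev's inequality, at least $3D^n/4$ points have $|x|^2$ in one interval of length $2\sqrt nD^2$. Remove from them the origin and one point of every close pair. At least $D^n/8$ points remain. Since $w\le g\le D^2$, they lie in at most $4\sqrt nD^2/w$ shells. Thus the remaining points of some shell, say the $j$th, form a set $H$ with

$$|H|\ge\frac{wD^{n-2}}{32\sqrt n}\ge c\Phi .$$

For distinct $x,y\in H$,

$$
\Big|\frac{x+y}2\Big|^2=\frac{|x|^2+|y|^2}{2}-\frac{|x-y|^2}{4}<(j+1)w-(w-1)=jw+1 .
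$$

Let $S$ be the convex hull of these midpoints and the origin. It is a rational polytope, so it has a description with integer data. We have $|z|^2<jw+1$ on $S$ and $|x|^2\ge jw+1$ on $H$, which proves (i). An inequality violated by two points of $H$ is violated by their midpoint, which proves (ii). $\square$

**Theorem 2.** *$T(n,D)\ge|H|\ge c\Phi$. A randomized algorithm that solves every instance with probability at least $2/3$ needs at least $|H|/3$ tests in the worst case.*

**Proof.** Let $P$ be the instance of Theorem 1. For $x\in H$, obtain $P_x$ by replacing every constraint violated by $x$ with $0\le1$. Then $x$ is feasible for $P_x$, so by (i) no point is optimal for both $P$ and $P_x$.

Let each test return the first violated constraint. A test can distinguish $P$ from $P_x$ only if, on $P$, it returns a constraint violated by $x$. By (ii), a run on $P$ with at most $t$ tests coincides with the run on $P_x$ for all but at most $t$ points $x\in H$. A deterministic algorithm therefore needs $t\ge|H|$.

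For a randomized algorithm, apply this observation to each choice of the random bits. The success probability on $P$ and the average success probability on the $P_x$ sum to at most $1+t/|H|$. Hence $t\ge|H|/3$. $\square$

Next we consider methods that see all the constraints. When a Branch and Bound method stops, the sets it has deleted cover $G$. Let $f^*$ be the optimal value. We say that a set $Y$, of any shape, is *deleted by aggregation* if there is a vector $u\ge0$ such that

$$
x\in Y\cap G,\quad\sum_ju_j(a_j^Tx-b_j)\le0\quad\Longrightarrow\quad f(x)\ge f^*.\tag{1}
$$

This is deletion by a surrogate bound. It includes the following rules.

- The rules of [12] are the cases in which $u$ is zero or a unit vector.
- A Lagrangian bound gives $f(x)+\sum_ju_j(a_j^Tx-b_j)>f^*-1$ on $Y\cap G$, which implies (1).
- Suppose that $Y$ is convex, and that a convex underestimator of $f$ exceeds $f^*-1$ on the possibly empty set $Y\cap S$. Then the convex hull of $\{x\in Y\cap G:f(x)<f^*\}$ misses $S$, and Farkas' lemma supplies $u$.

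**Theorem 3.** *On the instance of Theorem 1, every Branch and Bound method that deletes only by aggregation deletes at least $c\Phi$ sets.*

**Proof.** By (i) and (1), all points of $H\cap Y$ violate one inequality valid for $S$. By (ii), each deleted set contains at most one point of $H$. $\square$

**Example.** Let $D=3$, $e=(1,\dots,1)^T$ and $f(x)=n-|x-e|^2$. Let $V$ consist of the vectors in $\{0,\pm1\}^n$ with exactly $k$ nonzero entries, and impose $2v^T(x-e)\le2k-1$ for all $v\in V$. A point of $G$ is feasible exactly when it differs from $e$ in fewer than $k$ coordinates. Midpoints of distinct points of $H=e+V$ satisfy all constraints, so (i) and (ii) hold. For $n=10$ and $k=7$, at least 15,360 sets must be deleted, while $G$ has 59,049 points.

## 3. Distribution of the objective values

The upper bound requires that few points of $G$ have nearly equal objective values. We need the correct dependence on both $n$ and $D$, uniformly in the coefficients. Let $\|t\|$ be the distance from $t$ to the nearest integer, and let $\operatorname{mes}$ be Lebesgue measure on $\mathbb R/\mathbb Z$. Put

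$$
W(\alpha)=\max_\beta\Big|\frac1D\sum_{x=0}^{D-1}\exp\big(2\pi i(\alpha x^2+\beta x)\big)\Big| .
$$

The next proof combines Weyl's classical differencing with the sumset argument of Halász [9].

**Lemma 2.** *For $p\ge9$ we have $\int_0^1W(\alpha)^p\,d\alpha\le C/(D^2\sqrt p)$.*

**Proof.** We first show that, for $0<\eta\le1$ and $\kappa=\eta^2/2$,

$$
\operatorname{mes}\{W\ge\eta\}\le100\kappa^{-4}D^{-2}=1600\eta^{-8}D^{-2}.\tag{2}
$$

We may assume $D>10/\kappa^2$, since otherwise (2) is trivial. If $W(\alpha)\ge\eta$, then squaring the sum and summing geometric series gives

$$
2\kappa D^2\le\sum_{|h|<D}\min\Big\{D,\frac1{2\|2\alpha h\|}\Big\}.
$$

Terms with $\|2\alpha h\|>1/(\kappa D)$ contribute at most $\kappa D^2$, so there are at least $\kappa D$ other terms. Hence the lattice $\{(h,2\alpha h-a):h,a\in\mathbb Z\}$, of determinant 1, has at least $\kappa D$ points with distinct first coordinates in the rectangle

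$$[-D,D]\times[-1/(\kappa D),1/(\kappa D)].$$

This rectangle has area $4/\kappa$, and $\kappa D>2+8/\kappa$. By Pick's formula, its lattice points are collinear. They are therefore the multiples $jv$, $|j|\le J$, of one vector $v$, with $J\ge\kappa D/4$. The first coordinate $k$ of $v$, taken positive, satisfies

$$1\le k\le4/\kappa,\qquad\|2\alpha k\|\le4/(\kappa^2D^2).$$

The numbers $\alpha$ admitting such a $k$ have measure at most $32\kappa^{-3}D^{-2}$. This proves (2). Integrating (2) against $9\eta^8d\eta$ gives $\int_0^1W^9\le CD^{-2}$.

To obtain the factor $1/\sqrt p$, define

$$
\rho(\alpha)=\min_{\beta,\gamma}\Big(\frac1D\sum_{x=0}^{D-1}\|\alpha x^2+\beta x+\gamma\|^2\Big)^{1/2},\qquad E_t=\{\alpha:\rho(\alpha)\le t\}.
$$

The sets $E_t$ are compact and nonempty, and $E_t+E_{t'}\subseteq E_{t+t'}$. From $8\|t\|^2\le1-\cos2\pi t\le20\|t\|^2$ we get

$$1-20\rho^2\le W\le\exp(-8\rho^2).$$

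Let $t_0=1/12$. Then $W\ge1/2$ on $E_{t_0}$, so $\operatorname{mes}E_{t_0}\le CD^{-2}$ by (2).

The second difference of $\alpha x^2+\beta x+\gamma$ is $2\alpha$. Applying the Cauchy–Schwarz inequality on $\lfloor D/3\rfloor\ge D/5$ disjoint triples of consecutive integers gives $\|2\alpha\|^2\le30\rho(\alpha)^2$. Since $30t_0^2<1/4$, we also have $\operatorname{mes}E_{t_0}<1$.

The Raikov–Kneser inequality [13] states that $\operatorname{mes}(A+B)\ge\min\{1,\operatorname{mes}A+\operatorname{mes}B\}$ for nonempty compact $A,B\subseteq\mathbb R/\mathbb Z$. For $0<t\le t_0$ it yields $\lfloor t_0/t\rfloor\operatorname{mes}E_t\le\operatorname{mes}E_{t_0}$, and hence $\operatorname{mes}E_t\le CtD^{-2}$. Therefore

$$
\int_{E_{t_0}}W^p\le\int_0^\infty16pt\exp(-8pt^2)\operatorname{mes}E_{\min\{t,t_0\}}\,dt\le\frac{C}{D^2\sqrt p}.
$$

Outside $E_{t_0}$ we have $W^p\le\exp(-(p-9)/18)\,W^9$, and the integral of this function is also at most $C/(D^2\sqrt p)$. $\square$

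**Theorem 4.** *Suppose that $9\le p\le n$ and $q_1,\dots,q_p\ne0$. For every interval $I$ of length $\Delta>0$, the fraction of points $x\in G$ with $f(x)\in I$ is at most*

$$
C\prod_{i=1}^p\min\Big\{1,\frac{1+\Delta/|q_i|}{D^2\sqrt p}\Big\}^{1/p}.
$$

**Proof.** Esseen's inequality [8] states that, for a real random variable $Z$, the probability of $Z\in I$ is at most $C$ times the mean of $|\mathbb E\exp(2\pi i\theta Z)|$ over $|\theta|\le1/\Delta$. Take $Z=f(x)$ with $x$ uniform on $G$. By separability, the quantity averaged is at most $\prod_{i\le p}W(q_i\theta)$.

By Hölder's inequality, its mean is at most $\prod_{i\le p}J_i^{1/p}$, where $J_i$ is the mean of $W^p$ over an interval of length $2|q_i|/\Delta$. We have $J_i\le1$, and periodicity gives $J_i\le(1+\Delta/|q_i|)\int_0^1W^p$. Now apply Lemma 2. $\square$

## 4. A prototype algorithm with an optimal number of tests

First replace $f$ by

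$$D^n\big(nD^2f(x)+|x|^2\big)+\sum_iD^{i-1}x_i .$$

The new function is a separable quadratic with nonzero quadratic coefficients and distinct values on $G$. It preserves every strict inequality between values of $f$ on $G$. So we may assume that $f$ is injective on $G$ and, after renumbering, that $|q_1|\ge\dots\ge|q_n|>0$.

For a finite set $R$, the *depth* $d(z,R)$ is the least number of points of $R$ in a closed halfspace containing $z$. As in [4], the algorithm tests points of large depth. It also requires them to have small objective values, so that both outcomes of a test are useful.

**The prototype algorithm**

**Step 1:** Set $R=G$, with no incumbent solution.

**Step 2:** Let $\tau$ be the $\lceil|R|/2\rceil$th smallest value of $f$ on $R$. Among the points $z\in G$ with $f(z)\le\tau$, choose one that maximizes $d(z,R)$. Denote this maximum by $d^*(R)$.

**Step 3:** Test $z$.

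3.1: If $z$ is feasible, make it the incumbent and delete from $R$ all $x$ with $f(x)\ge f(z)$.

3.2: Otherwise, delete from $R$ all points that violate the returned constraint.

**Step 4:** If $R\ne\emptyset$, return to Step 2. Otherwise output the incumbent, or report infeasibility if there is none.

**Remark 1.** The set $R$ always consists of the points that satisfy all returned constraints and are better than the incumbent. Step 3.1 deletes at least $|R|/2$ points, and Step 3.2 deletes at least $d^*(R)\ge1$ points. Hence the algorithm terminates and is correct.

**Remark 2.** Each test deletes one set by aggregation. Step 2 is a finite computation that makes no tests, but we do not claim that it is efficient.

Call a number $B\ge1$ an *$\varepsilon$-threshold*, where $0<\varepsilon\le1$, if

$$d^*(R)\ge(|R|/B)^{1+\varepsilon}\quad\text{for all }R\subseteq G\text{ with }|R|\ge B .$$

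The excess $\varepsilon$ in the exponent avoids the logarithmic loss of the usual centerpoint analysis.

**Lemma 3.** *If $B$ is an $\varepsilon$-threshold, the algorithm makes $O(B/\varepsilon+nL)$ tests.*

**Proof.** Step 3.1 occurs at most $1+nL$ times. While $2^kB\le|R|<2^{k+1}B$, Step 3.2 deletes at least $2^{k(1+\varepsilon)}$ points, so it occurs at most $2^{1-k\varepsilon}B$ times. These bounds sum over $k\ge0$ to $O(B/\varepsilon)$. Once $|R|<B$, fewer than $B$ tests remain. $\square$

We now establish three thresholds. In the first two, $K$ is a sufficiently large absolute constant.

**Lemma 4.** *If $n\ge10$, then $B=K\sqrt n\,D^{n-2+2/(n+1)}$ is a 1-threshold.*

**Proof.** Let $|R|=\lambda B$ with $\lambda\ge1$. For $\Delta>0$ put

$$s_i=\min\Big\{D,\max\big\{1,\sqrt{\Delta/(n|q_i|)}\big\}\Big\},\qquad s=(s_1\cdots s_{n-1})^{1/(n-1)}.$$

Then $s_1\le\dots\le s_n$, and $s$ takes every value in $[1,D]$ as $\Delta$ varies. Choose $\Delta$ so that

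$$s=32\sqrt\lambda\,D^{1/(n+1)}.$$

This value is at most $D$, because $\lambda B\le D^n$ and we may take $K\ge2^{10}$.

Apply Theorem 4 with $p=n-1$. The $i$th minimum is at most $2\sqrt n\,s_i^2/D^2$. Indeed, this is clear if $s_i=D$, and otherwise $\Delta/|q_i|\le ns_i^2$. So at most $C\sqrt n\,s^2D^{n-2}\le|R|/4$ points of $G$ have values in $[\tau-\Delta,\tau]$. Hence the set

$$R'=\{x\in R:f(x)\le\tau-\Delta\}$$

has at least $|R|/4$ points.

Call a set *safe* if $f\le\tau$ on its convex hull. We cover $R'$ by few safe sets. Split the $i$th coordinate range at $r_i/(2q_i)$, as is done for the concave terms in [12]. This divides $G$ into at most $2^n$ parts. Consider one part, and reverse coordinate directions so that $f$ is nondecreasing in every coordinate on its convex hull.

Cut the $i$th range of this part into at most $2D/s_i$ consecutive blocks, each with at most $\lceil s_i\rceil$ integers. The resulting sub-boxes have edge lengths $\ell_i\le\lceil s_i\rceil-1$, so $|q_i|\ell_i^2\le\Delta/n$. For a convex combination $z=\sum_k\theta_kx^k$ of points in one sub-box,

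$$
f(z)=\sum_k\theta_kf(x^k)-\sum_iq_i\sum_k\theta_k(x_i^k-z_i)^2\le\max_kf(x^k)+\Delta .
$$

Thus the points of $R'$ in one sub-box form a safe set.

Group the sub-boxes into chains whose index vectors differ by multiples of $(1,\dots,1)$. Each chain begins in the first block of some coordinate. So the number of chains is at most

$$\sum_i\prod_{j\ne i}\frac{2D}{s_j}\le n\Big(\frac{2D}{s}\Big)^{n-1}.$$

In a chain that meets $R'$, take the last sub-box containing a point $y\in R'$. All points of the earlier sub-boxes are coordinatewise at most $y$, so together they form a safe set. Two safe sets therefore cover the points of $R'$ in the chain.

It follows that some safe set $U\subseteq R'$ has $|U|\ge|R|(s/2D)^{n-1}/(2^{n+3}n)$. Every finite nonempty $U\subseteq\mathbb Z^n$ admits an integer point $z$ with $d(z,U)\ge2^{-n}|U|$ [4,6]. This point lies in the convex hull of $U$, so $z\in G$ and $f(z)\le\tau$. Hence

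$$
d^*(R)\ge\frac{\lambda B}{2^{2n+3}n}\Big(\frac s{2D}\Big)^{n-1}=\frac{2^{2n-7}K}{\sqrt n}\,\lambda^{(n+1)/2}\ge\lambda^2.\qquad\square
$$

When $D$ is much smaller than $2^n$, the factor $2^{-n}$ is too costly. We then count midpoints instead.

**Lemma 5.** *Let $n\ge18$ and $h=\lfloor n/4\rfloor$. If an integer $t\ge1$ satisfies $\binom ht\ge nD^4$, then $B=KtD^{n-2}/\sqrt n$ is a 1-threshold.*

**Proof.** Let $|R|=\lambda B$ with $\lambda\ge1$. Put $p=n-2h\ge n/2$ and $\Delta=2t|q_p|$. By Theorem 4, at most $CtD^{n-2}/\sqrt n\le|R|/8$ points have values in $[\tau-\Delta,\tau]$.

Form all the pairs $\{4a,4a+2\}$ and $\{4a+1,4a+3\}$ contained in $\{0,\dots,D-1\}$. Since $D\ge3$, the fraction $\xi$ of unpaired values is at most $\min\{1/3,2/D\}$. Call $x\in G$ *regular* if at least $h$ of its last $2h$ coordinates have paired values. The fraction of irregular points is

$$
\sum_{j>h}\binom{2h}j\xi^j(1-\xi)^{2h-j}\le\big(4\xi(1-\xi)\big)^h\le\Big(\frac8D\Big)^2\Big(\frac89\Big)^{h-2}\le\frac{C}{D^2\sqrt n}.
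$$

So at most $|R|/8$ points are irregular. Let $R'$ consist of the regular points of $R$ with $f\le\tau-\Delta$. Then $|R'|\ge|R|/4$. With $\alpha=|R'|/D^n$ and $N=\binom ht$, we obtain

$$\alpha N\ge\alpha^2N\ge K^2\lambda^2/16\ge4\lambda^2.$$

For a regular point, consider the first $h$ coordinates with paired values among its last $2h$ coordinates. Replacing any of these values by their partners generates a copy of $\{0,1\}^h$. These copies partition the regular points. For regular $v$, let $\nu(v)$ count the points of $R'$ in the same copy at Hamming distance $t$ from $v$. Then $\sum_v\nu(v)=|R'|N$, and by the Cauchy–Schwarz inequality,

$$\sum_v\nu(v)(\nu(v)-1)\ge|R'|N(\alpha N-1)\ge\tfrac12\alpha^2N^2D^n .$$

The left side counts each ordered pair of distinct points of $R'$ at most $N$ times. Hence at least $\alpha^2ND^n/4\ge\lambda^2D^n$ unordered pairs $\{x,y\}\subseteq R'$ lie in a common copy at Hamming distance at most $2t$.

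For such a pair, $y-x=2\delta$, where $\delta\in\{0,\pm1\}^n$ has at most $2t$ nonzero entries, all with index above $p$. The midpoint $z$ belongs to $G$, and

$$f(z)=\frac{f(x)+f(y)}2-\sum_iq_i\delta_i^2\le\tau-\Delta+2t|q_p|=\tau .$$

Some $z\in G$ is the midpoint of at least $\lambda^2$ of these pairs. Pairs with the same midpoint are disjoint, and a halfspace containing $z$ contains a point of each. Thus $d^*(R)\ge\lambda^2$. $\square$

The last threshold covers small dimensions. Its proof does not use the form of $f$.

**Lemma 6.** *For every $n\ge2$ there are $K_n$ and $\varepsilon_n$, depending only on $n$, such that $K_nD^{n(n-1)/(n+1)}$ is an $\varepsilon_n$-threshold.*

**Proof.** Put $\theta=(n-1)/(n+1)$ and $V=D^{n\theta}$. Andrews' theorem [1] states that a full-dimensional lattice polytope of volume $v$ has $O_n(v^\theta)$ vertices. Consequently, for positive integers $D_i$,

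$$
\text{at most }O_n\big((D_1\cdots D_n)^\theta\big)\text{ integer points of }\textstyle\prod_i[0,D_i-1]\text{ are in convex position.}\tag{3}
$$

Here convex position means that every point is a vertex of the convex hull. If the hull has lower dimension, we successively add unit coordinate translates of one point, each outside the current affine hull. This preserves the old vertices and stays inside $\prod_i[0,D_i]$.

Let $U=\{x\in R:f(x)\le\tau\}$ and $j=d^*(R)$. Call a closed halfspace *light* if it contains at most $j$ points of $U$. Every point of $U$ lies in a light halfspace. Let $k$ be the power of two with $j^{1/(n+1)}\le k<2j^{1/(n+1)}$, and put $\beta=k^n+1$. Choose a finite family $\mathcal F$ of light halfspaces maximizing

$$\Big|U\cap\bigcup\mathcal F\Big|-\beta|\mathcal F| .$$

Let $U_0$ be the uncovered part of $U$. By maximality, every light halfspace contains at most $\beta$ points of $U_0$. Divide $U_0$ into layers by repeatedly removing the vertices of its convex hull. A halfspace containing a point of one layer contains a point of every earlier layer. So there are at most $\beta$ layers, and (3) gives $|U_0|=O_n(k^nV)$.

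Again by maximality, each $F\in\mathcal F$ contains at least $\beta$ points of $U$ that lie in no other member. Two of them are congruent modulo $k$. The segment joining them lies in $F$ and misses the other members. It contains integer points $x,x+v,\dots,x+kv$ with $v$ primitive, so in particular $k<D$. Some $v_i$ is odd. Hence one of these points, say $x_F$, has its $i$th coordinate divisible by $k$.

The points $x_F$ are in convex position, because $F$ contains $x_F$ and none of the others. Group them by the index $i$, divide that coordinate by $k$, and apply (3). This gives $|\mathcal F|=O_n(k^{-\theta}V)$. Therefore, with $\varepsilon_n=\theta/(n+1)$ and a suitable $K_n\ge1$,

$$|R|\le2|U|\le2|U_0|+2j|\mathcal F|\le K_nVj^{1-\varepsilon_n}.$$

Since $1/(1-\varepsilon_n)\ge1+\varepsilon_n$, the lemma follows. $\square$

We can now prove the main result.

**Theorem 5.** *For all $n\ge2$ and $D\ge3$, the prototype algorithm makes $O(\Phi)$ tests. Consequently $c\Phi\le T(n,D)\le C\Phi$.*

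**Proof.** We have $nL=O(\Phi)$. For $n\ge3$ this follows from $\Phi\ge3^{n-3}D/\sqrt n$, and for $n=2$ from $\Phi\ge cD^{2/3}$.

Put $\Psi=\sqrt n\,D^{n-2+2/(n+1)}$, and note that the exponent equals $n(n-1)/(n+1)$. By Lemma 3, together with Lemma 4 for $n\ge10$ and Lemma 6 for $n\le9$, the algorithm makes $O(\Psi+nL)$ tests. If $L>n$, then $\Psi=\Phi$. If $L\le n$ and $g>2^{-18}n$, then $\Psi\le4\sqrt nD^{n-2}=O(\Phi)$.

It remains to treat $L\le n$ and $n/g\ge2^{18}$. Take $t=\lceil32g\rceil$ and $h=\lfloor n/4\rfloor$. Then $h/t\ge n/(512g)\ge\sqrt{n/g}$, so

$$\log\binom ht\ge t\log\frac ht\ge16g\log\frac ng .$$

Since $x\log(n/x)$ increases on $[1,n/3]$, we have $g\log(n/g)\ge\log n$. With $\Lambda=\log(2n/L)$, the bound $g\le2L$ gives

$$\log(n/g)\ge\max\{2,\Lambda-2\}\ge\Lambda/2,$$

and hence $g\log(n/g)\ge L/2$. It follows that $\log\binom ht\ge8\log n+4L\ge\log(nD^4)$. Lemmas 3 and 5 now give $O(\Phi)$ tests. The lower bound is Theorem 2. $\square$

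For a linear objective, Doignon's theorem shows that at most $2^n$ constraints determine the optimal value. We obtain the corresponding statement for $(QP)_I$.

**Corollary 1.** *For $n\ge2$ and $D\ge3$, every feasible instance of $(QP)_I$ has a subsystem of at most $C\Phi$ constraints with the same optimal value over $G$. Some instances have no such subsystem with fewer than $c\Phi$ constraints.*

**Proof.** By Remark 1, the constraints returned during the algorithm form such a subsystem. In the instance of Theorem 1, any such subsystem must exclude all of $H$, and each constraint excludes at most one point of $H$. $\square$

## 5. Discussions and conclusions

For all $n\ge2$ and $D\ge3$, we have determined up to an absolute constant the number of feasibility tests needed for problem $(QP)_I$. In this measure, and for fixed $n$, the exponent $\log(2^n-1)$ of [12] can be lowered to $n-2+2/(n+1)$ and no further. For fixed $D$, the best possible gain over complete enumeration has order $\sqrt n$. By Theorem 3, neither Lagrangian bounds nor a different branching rule can bring the worst-case number of subproblems below these orders.

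The results have three limits. The upper bound does not bound the running time of Step 2. The hard instances have at least $c\Phi$ constraints, which is unavoidable because repeatedly testing the best remaining point takes at most $m+1$ tests. Finally, Theorem 3 does not cover dominance rules or cutting planes derived from integrality, although Theorem 2 covers every method that sees the constraints only through tests.

We leave open whether $O(\Phi)$ tests can be achieved with computation polynomial in $n$ and the coefficient lengths for each test. We also leave open whether the same bound holds, uniformly in $n$, for nonseparable quadratic objectives.
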